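\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\xt}{x_{true}}

\begin{document}

\title{On Regularizing Effects of Hybrid MINRES and MR-II:\\
Error Bounds from the Number of Discarded Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid MINRES and hybrid MR-II regularize a symmetric discrete ill-posed problem by applying the truncated singular value decomposition (TSVD) to the projected problems of the Lanczos process. We bound their errors, in exact arithmetic, through the number of singular values that this inner TSVD discards. Nothing is assumed about the signs, gaps, multiplicities or decay of the eigenvalues. We prove the following.
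(i) Once a singular value is discarded, the distance from the hybrid iterate to the TSVD solution with the same threshold is bounded by a weighted norm of the right-hand side. The weight concentrates at the threshold as more values are discarded.
(ii) Under white noise and the discrete Picard model with exponent $\beta$, and at the optimal TSVD threshold, $\lceil\beta\rceil$ discarded values for MR-II and $\lceil\beta\rceil+1$ for MINRES give the best TSVD mean square error up to a factor depending only on $\beta$. These numbers cannot be lowered.
(iii) In the same model, with a suitable nearby threshold, the factor is $1+\varepsilon$ at all steps from $k_0+C(\beta,\varepsilon)$ on, where $k_0$ is the best TSVD rank.
(iv) For noise with a known norm bound, the inner discrepancy principle is order optimal under every H\"older source condition, at every step at which it can be satisfied.
The upper bounds extend to hybrid LSQR for rectangular matrices.
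\end{abstract}

\section{Introduction}

We study the discrete ill-posed problem
\begin{equation}\label{prob}
 Ax=b,\qquad A=A^T\in\R^{n\times n},\qquad b=A\xt+e,
\end{equation}
where $e$ is noise and $A$ may be indefinite or singular. Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $A$, ordered so that the singular values $\sigma_j=|\lambda_j|$ do not increase. The truncated singular value decomposition (TSVD) solution with threshold $t>0$ is
\[
 x_t=\sum_{\sigma_j>t}\frac{v_j^Tb}{\lambda_j}\,v_j .
\]

The usual model for \eqref{prob} combines a discrete Picard condition with white noise \cite{hansen,hj}:
\begin{equation}\label{model}
 |v_j^T\xt|=\sigma_j^{\beta}\quad(1\le j\le n),\qquad
 \E e=0,\qquad \E ee^T=\eta^2I,
\end{equation}
with $\beta,\eta>0$. Keeping the $j$th component contributes $\eta^2/\sigma_j^2$ to the mean square error, and dropping it contributes $\sigma_j^{2\beta}$. So the best nonrandom threshold, its rank and its mean square error are
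\begin{equation}\label{best}
 \tau=\eta^{1/(1+\beta)},\qquad k_0=\#\{j:\sigma_j>\tau\},\qquad
 R=\sum_j\min\{\sigma_j^{2\beta},\eta^2\sigma_j^{-2}\}.
\end{equation}

For large $n$ the eigenpairs are too expensive, and one turns to MINRES \cite{ps} or MR-II \cite{hanke95}. Huang and Jia \cite{hj} say that a solver has the \emph{full regularization} if it reaches the accuracy of the best TSVD solution. They argue that MINRES generally lacks this property, and that MR-II lacks it for mildly ill-posed problems. Their remedy is a hybrid method, which regularizes the projected problems and enlarges the Krylov subspace until it holds the $k_0$ dominant spectral components. In their experiments with an inner TSVD, the two hybrid methods reach the same error level and stay there. They do not prove that this level is that of the best TSVD solution, or bound the number of steps needed.

Hybrid methods go back to O'Leary and Simmons \cite{os} and Bj\"orck \cite{bjorck}; see \cite{cg} for a survey. Hanke \cite{hanke01} interprets them as projection methods. Kilmer and O'Leary \cite{ko} compare the inner and the full TSVD under hypotheses on the projected singular vectors. Gazzola and Novati \cite{gn} show that noise-free projected problems inherit the discrete Picard condition. The analysis in \cite{hj}, continued for LSQR by Jia \cite{jia}, estimates the angle between the Krylov subspace and the dominant eigenspace, and the quantity $\gamma_k=\|A(I-P_k)\|$, where $P_k$ projects onto the Krylov subspace. The general theory of regularized projection methods \cite{pv} also needs $\gamma_k$ to be small. This route cannot cover arbitrary spectra: if $\lambda_1$ is a double eigenvalue, then $\gamma_k=\|A\|$ for every $k$. The regularization theory of conjugate gradient methods \cite{nem,hanke95,hr} does not use $\gamma_k$, but it concerns untruncated iterates stopped at a suitable step.

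In this paper we analyze the hybrid methods for every symmetric matrix. The main result, Theorem~\ref{main}, uses only one fact about the Lanczos process: the number of singular values of the projected matrix below the threshold. In \cite{hj} the early appearance of a small singular value is taken to mean that noise has entered before the dominant components are captured. We show that a few small singular values certify that the hybrid iterate is already accurate.

Under \eqref{model} it follows that both hybrid methods have the full regularization up to an arbitrarily small loss. With a suitable threshold, their mean square error is at most $(1+\varepsilon)R$ at all steps from $k_0+C(\beta,\varepsilon)$ on, where the constant is independent of $A$, $n$ and $\eta$. We also find the exact number of discarded values that guarantees the error $R$ up to a constant for all spectra. For bounded noise, we prove that the inner discrepancy principle is order optimal however long the iteration is continued, and that the projected problems inherit H\"older source conditions of every order.

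The proofs borrow three ideas. The first is Nemirovskii's device \cite{nem} of testing a residual polynomial against a modification of itself, which Hanke \cite{hanke95} adapted to indefinite problems. The second is the use of log-concavity and of interpolation between iterates by Hucker and Rei\ss\ \cite{hr}. The third is the interpolation of a step function through Laplace transforms, as in Holt and Vaaler \cite{hv}. It reduces the error to residuals of shifted linear systems. Reductions of that kind appear in \cite{eshof,cgmm}, and we claim no novelty for this step. Our contribution is to bound those residuals by counting singular values.

Section~\ref{sec2} describes the methods, and Section~\ref{sec3} proves the main estimate. Section~\ref{sec4} treats white noise, Section~\ref{sec5} treats the discrepancy principle, and Section~\ref{sec6} concludes.

We write $\K_k(A,c)=\mathrm{span}\{c,Ac,\dots,A^{k-1}c\}$, $|A|=(A^2)^{1/2}$, and $\|\cdot\|$ for the 2-norm. All polynomials are real, and arithmetic is exact.

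\section{Hybrid MINRES and hybrid MR-II}\label{sec2}

Put $\ell=0$ for MINRES and $\ell=1$ for MR-II. Let $P_k$ be the orthogonal projector onto $\Sk=\K_k(A,A^\ell b)$, and let $N$ be the largest dimension of these subspaces. For $k\le N$ the Lanczos process gives $AQ_k=Q_{k+1}T_k$. The columns of $Q_k$ are an orthonormal basis of $\Sk$, and $T_k\in\R^{(k+1)\times k}$ is tridiagonal. At $k=N$ the last row of $T_k$ and the last column of $Q_{k+1}$ are zero.

The SVD of $T_k$ yields $AP_k=\sum_{i=1}^k\theta_iu_iw_i^T$, where the $\theta_i$ are the singular values of $T_k$ and the $w_i$ form an orthonormal basis of $\Sk$. The \emph{hybrid iterate} with threshold $t>0$ is
\begin{equation}\label{hyb}
 x_t^{(k)}=\sum_{\theta_i>t}\frac{u_i^Tb}{\theta_i}\,w_i .
\end{equation}
It minimizes $\|b-Ax\|$ over the span of the $w_i$ with $\theta_i>t$. For small $t$ it is the ordinary MINRES or MR-II iterate, whose residual we call $r_k$.

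The subspace $\mathcal S_N$ is invariant under $A$ and contains the component of $b$ in the range of $A$. Hence $x_t^{(N)}=x_t$ and $\|r_N\|\le\|e\|$. For $k>N$ we put $x_t^{(k)}=x_t$.

Define
\[
 d_k(t)=k-\#\{\text{singular values of $AP_k$ larger than }t\}.
\]
For $k\le N$ this is the number of singular values that \eqref{hyb} discards. It is nondecreasing in $t$. It is also nondecreasing in $k$, because $AP_{k+1}-AP_k$ has rank at most one. The singular values of $AP_k$ do not exceed those of $A$, so
\begin{equation}\label{inter}
 d_k(t)\ge k-\#\{j:\sigma_j>t\}.
\end{equation}

\section{The effect of the discarded singular values}\label{sec3}

Let $\Psi(u)=(1+u)\exp(-u)$, which decreases from $1$ to $0$ on $[0,\infty)$.

\begin{thm}\label{main}
Let $A$ be symmetric, $b\in\R^n$ and $t>0$. If $d_k(t)\ge\nu-\ell+m$ for integers $\nu\ge\ell$ and $m\ge1$, then, with $0^0=1$,
\begin{equation}\label{est}
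 \|x_t^{(k)}-x_t\|^2\le\frac{24}{t^2}\sum_{j=1}^n
 \Big(\frac{\sigma_j}{t}\Big)^{2\nu}\,
 \Psi\Big(\frac{\sqrt m}{2}\Big|\frac{\sigma_j}{t}-1\Big|\Big)\,(v_j^Tb)^2 .
\end{equation}
\end{thm}

The proof uses three lemmas. For $c\in\R^n$, $z\in\R$ and $0<L\le\infty$ put
\[
 \Phi_c(z,L)=\Big(\sum_j\Psi\big(|\lambda_j-z|/L\big)(v_j^Tc)^2\Big)^{1/2}.
\]
A polynomial with only real zeros and $p(z)=1$ has the form $p(\lambda)=\prod_i(1-a_i(\lambda-z))$ with real $a_i$. We measure how fast it varies near $z$ by
\[
 s(p)=\max\Big\{\Big|\sum_ia_i\Big|,\ \Big(\sum_ia_i^2\Big)^{1/2}\Big\}.
\]
The symbol $\mathcal P_k$ stands for either of two sets: the polynomials of degree at most $k$ with $p(z)=1$, or those among them with $p'(z)=0$. The second set, and the penalty in the next lemma, are needed only in Section~\ref{sec5}.

\begin{lem}\label{major}
Let $c,Ac,\dots,A^kc$ be linearly independent, let $M\ge0$, and let $\mathrm{lc}(p)$ be the coefficient of $\lambda^k$ in $p$. The minimizer $p$ of $\|p(A)c\|^2+M\,\mathrm{lc}(p)^2$ over $\mathcal P_k$ has only real zeros, and
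\[
 \|p(A)c\|\le\Phi_c(z,1/s(p)).
\]
\end{lem}

{\em Proof}.
After a shift, $z=0$. The minimizer is unique. Write it as $\prod_{i=1}^k(1-a_i\lambda)$ with complex $a_i$. Replacing each $a_i$ by its real part keeps the polynomial in $\mathcal P_k$, and increases neither its modulus on $\R$ nor $|\mathrm{lc}(p)|$. Hence the $a_i$ are real.

The case $p\equiv1$ is trivial. Otherwise, after replacing $A$ by $-A$ if necessary, we have $S=\sum_ia_i\ge0$. Put $a_+=\max_ia_i>0$ and $a_-=\min\{0,\min_ia_i\}$, and define
\[
 \tilde p(\lambda)=
 \begin{cases}
 p(\lambda)\,\dfrac{1-(a_+-2S)\lambda}{1-a_+\lambda}
   &\text{if }2S\ge a_+-a_-,\\[3mm]
 p(\lambda)\,\dfrac{\big(1-(\frac{a_++a_-}{2}-S)\lambda\big)^2}
 {(1-a_+\lambda)(1-a_-\lambda)}&\text{if }2S<a_+-a_-.
 \end{cases}
\]
If $a_-=0$, then $S\ge a_+$ and the first case applies. So $\tilde p$ is always a polynomial of degree at most $k$. It satisfies $\tilde p(0)=1$ and $\tilde p'(0)=S=-p'(0)$, and thus lies in $\mathcal P_k$.

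Write $\psi=p\tilde p=\prod_i(1-\zeta_i\lambda)$, so that $\sum_i\zeta_i=0$. In the first case the extreme $\zeta_i$ are $\zeta_{\max}=a_+$ and $\zeta_{\min}=a_+-2S$. In the second case they are $a_+$ and $a_-$, because $\frac{a_++a_-}{2}-S$ lies between these two. In both cases $\zeta_{\min}<0<\zeta_{\max}$ and $\zeta_{\max}-\zeta_{\min}\ge2S$, and
\begin{equation}\label{sign}
 \psi(\lambda)=(1-\zeta_{\min}\lambda)(1-\zeta_{\max}\lambda)
 \times(\text{the square of a polynomial}).
\end{equation}
The $\zeta_i$ include the $a_i$, and $\zeta_{\max}^2+\zeta_{\min}^2\ge2S^2$. Therefore $\sum_i\zeta_i^2\ge s(p)^2$.

We claim that $\psi(\lambda)\le\Psi(s(p)|\lambda|)$ on $\R$. Outside $(1/\zeta_{\min},1/\zeta_{\max})$ we have $\psi\le0$ by \eqref{sign}. Inside, all factors of $\psi$ are positive. Let $\phi(u)=u-\log(1+u)$. Then $\log(1-y)+y\le-\phi(|y|)$ for $y<1$. The function $v\mapsto\phi(\sqrt v)$ is increasing, concave and zero at $0$, hence subadditive. So
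\[
 \log\psi(\lambda)=\sum_i\big(\log(1-\zeta_i\lambda)+\zeta_i\lambda\big)
 \le-\sum_i\phi(|\zeta_i\lambda|)\le-\phi(s(p)|\lambda|),
\]
which is the claim.

By \eqref{sign}, $\mathrm{lc}(p)\,\mathrm{lc}(\tilde p)\le0$. The optimality condition for $p$ in the direction $\tilde p-p$ gives
\[
 \|p(A)c\|^2+M\,\mathrm{lc}(p)^2
 =c^T\psi(A)c+M\,\mathrm{lc}(p)\,\mathrm{lc}(\tilde p)\le c^T\psi(A)c,
\]
and the lemma follows from the claim. \qed

\begin{lem}\label{count}
Let $t>0$, and suppose that $\|Av\|\le t\|v\|$ on a subspace of $\K_k(A,c)$ of dimension $m\ge1$. Then for each $z\in\{t,-t\}$ there is a polynomial $p$ of degree at most $k$, with only real zeros, such that $p(z)=1$ and
\[
 \|p(A)c\|\le\Phi_c(z,2t/\sqrt m).
\]
\end{lem}

{\em Proof}.
If $c,\dots,A^kc$ are dependent, then $c$ has components in at most $k$ eigenspaces. It suffices to let $p$ vanish at the corresponding eigenvalues other than $z$.

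Otherwise let $T\in\R^{(k+1)\times k}$ be the Lanczos matrix of $(A,c)$. Take a real $z'$ with $|z'|>t$ that is not an eigenvalue of the leading $k\times k$ block of $T$. As in the Gauss--Radau construction \cite{golub}, append a column to $T$ to form an unreduced symmetric tridiagonal matrix $J$, and choose its last diagonal entry so that $z'$ is an eigenvalue.

By the three-term recurrence, the characteristic polynomial $\chi$ of $J$ is a linear combination of the monic Lanczos polynomials of degrees $k$ and $k+1$. Hence $\chi(A)c\perp\K_k(A,c)$. This says that
\[
 p(\lambda)=\frac{\chi(\lambda)}{\chi'(z')(\lambda-z')}
\]
satisfies the normal equations for minimizing $\|p(A)c\|$ subject to $\deg p\le k$ and $p(z')=1$.

By assumption, $\|Jy\|\le t\|y\|$ on a subspace of dimension $m$. By the Courant--Fischer theorem for $J^2$, at least $m$ eigenvalues of $J$ lie in $[-t,t]$. They are zeros of $p$ within distance $2|z'|$ of $z'$, so $s(p)\ge\sqrt m/(2|z'|)$. Lemma~\ref{major} gives $\|p(A)c\|\le\Phi_c(z',2|z'|/\sqrt m)$. The minimizer depends continuously on $z'$, and we let $z'\to z$. The limit has only real zeros by Lemma~\ref{major}. \qed

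\medskip
The last lemma is a polynomial form of the construction in \cite{hv}.

\begin{lem}\label{step}
Let $t>0$, let $r\ge1$ be an integer, and let $p$ have only real zeros, degree at most $k$, and $p(t)=1$. Let $f_+(\lambda)=\lambda^{-r}$ for $\lambda>t$ and $f_+(\lambda)=0$ otherwise. Then $f_+=g+t^{-r}ph$ on $\R$, where $g$ is a polynomial of degree less than $k$ and $|h|\le1$.
\end{lem}

{\em Proof}.
Write $\omega(\lambda)=p(\lambda)(\lambda/t)^r=\prod_i(1-a_i(\lambda-t))$ with $a_i\ne0$. Split the partial fraction expansion as $1/\omega=F_++F_-$, where $F_+$ collects the poles to the right of $t$ and $F_-$ those to the left.

Let $X=\sum_ia_iX_i$, where the $X_i$ are independent exponential random variables of mean one. For small $\epsilon>0$ we have $1/\omega(t+y)=\E\exp(yX)$ in the strip $|\mathrm{Re}\,y|<\epsilon$. In this strip, therefore,
\[
 \E[\exp(yX);X>0]-F_+(t+y)=F_-(t+y)-\E[\exp(yX);X<0].
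\]
The left side is holomorphic and bounded for $\mathrm{Re}\,y<\epsilon$, and the right side is so for $\mathrm{Re}\,y>-\epsilon$. The left side tends to zero as $y\to-\infty$. By Liouville's theorem both sides vanish. Thus $0\le F_+\le1$ on $(-\infty,t]$ and $0\le F_-\le1$ on $[t,\infty)$.

The poles of $F_+$ are cancelled by zeros of $p$, so $g=t^{-r}pF_+$ is a polynomial of degree less than $k$. Since $\lambda^{-r}=t^{-r}p/\omega$, we can take $h=-F_+$ on $(-\infty,t]$ and $h=F_-$ on $(t,\infty)$. \qed

\medskip
{\em Proof of Theorem~\ref{main}}.
We may assume $k<N$. Put $c=A^\ell b$ and $r=\ell+1$, and denote the right side of \eqref{est} by $24W^2$ with $W\ge0$.

The span of the $w_i$ with $\theta_i\le t$ has dimension at least $\nu-\ell+m$, and $\|Av\|\le t\|v\|$ on it. The space $\K_{k-\nu+\ell}(A,A^\nu b)$ has codimension $\nu-\ell$ in $\Sk$, so it meets this span in dimension at least $m$. Apply Lemma~\ref{count} to that Krylov space at $z=\pm t$, and multiply the resulting polynomials by $(\pm\lambda/t)^{\nu-\ell}$. Since $|\lambda_j\mp t|\ge|\sigma_j-t|$, we obtain polynomials $p_\pm$ with only real zeros and
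\[
 \deg p_\pm\le k,\qquad p_\pm(\pm t)=1,\qquad t^{-r}\|p_\pm(A)c\|\le W.
\]

Let $f(\lambda)=\lambda^{-r}$ for $|\lambda|>t$ and $f(\lambda)=0$ otherwise, so that $x_t=f(A)c$. Lemma~\ref{step}, applied to $p_+(\lambda)$ and to $p_-(-\lambda)$, gives
\begin{equation}\label{split}
 f=g+t^{-r}(p_+h_++p_-h_-),\qquad \deg g<k,\quad |h_\pm|\le1.
\end{equation}

Consider the symmetric matrix
\[
 H=\begin{pmatrix}0&AP_k\\ P_kA&0\end{pmatrix},
\]
which has the eigenvectors $(u_i,\pm w_i)/\sqrt2$ for the eigenvalues $\pm\theta_i$. Write $[\,\cdot\,]_2$ for the second block of a vector. If $\ell=0$, then $f$ is odd and $[f(H)(c,c)]_2=\sum_if(\theta_i)(u_i^Tb)w_i$. If $\ell=1$, then $f$ is even and this block equals $\sum_if(\theta_i)(w_i^TAb)w_i$, where $w_i^TAb=\theta_iu_i^Tb$. In both cases $[f(H)(c,c)]_2=x_t^{(k)}$.

Induction gives $H^j(c,c)=(A^jc,P_kA^jc)$ for $0\le j\le k$. In particular $[g(H)(c,c)]_2=g(A)c$. With $y_\pm=p_\pm(A)c$, relation \eqref{split} yields
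\[
 x_t^{(k)}-x_t=t^{-r}\sum_\pm
 \Big([h_\pm(H)(y_\pm,P_ky_\pm)]_2-h_\pm(A)y_\pm\Big).
\]
Hence $\|x_t^{(k)}-x_t\|\le2(1+\sqrt2)W\le\sqrt{24}\,W$. \qed

\medskip
{\bf Remark 3.1}\ \ Each discarded singular value can be spent in one of two ways. Raising $\nu$ damps the noise at small eigenvalues by another power of $\sigma_j/t$. Raising $m$ narrows the weight around the threshold. Hybrid MINRES with $d+1$ discarded values satisfies every bound that \eqref{est} gives for hybrid MR-II with $d$. This agrees with the equal effectiveness observed in \cite{hj}.

\medskip
{\bf Remark 3.2}\ \ The theorem covers hybrid LSQR for a rectangular system $Bx=b$. Take $A=\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ with the right-hand side $(b,0)$. The MR-II subspace at step $2k-1$ is
\[
 B\K_{k-1}(B^TB,B^Tb)\oplus\K_k(B^TB,B^Tb).
\]
So the hybrid MR-II iterate is $(0,x)$, where $x$ is the $k$th hybrid LSQR iterate, and MR-II discards at least as many values as LSQR. Thus \eqref{est} holds for hybrid LSQR with $\ell=1$ and with the left singular vectors of $B$ in place of the $v_j$. The proof of Theorem~\ref{full} then applies unchanged, and Theorems~\ref{dp} and~\ref{inherit} transfer directly.

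\section{Regularizing effects under white noise}\label{sec4}

In this section $\nu=\lceil\beta\rceil$, and $\tau$, $k_0$ and $R$ are as in \eqref{best}. For an integer $m\ge1$ let
\[
 I_m=\{k:\ d_k(\tau)\ge\nu-\ell+m\}.
\]
This set depends on the noise. It contains all steps after its first element, and by \eqref{inter} it contains every $k\ge k_0+\nu-\ell+m$.

\begin{thm}\label{full}
Let $A$ be any symmetric matrix, and assume \eqref{model}. There is a constant $C_\beta$, depending only on $\beta$, such that
\begin{equation}\label{fulla}
 \E\max_{k\in I_1}\|x_\tau^{(k)}-\xt\|^2\le C_\beta R.
\end{equation}
Moreover, for every $m\ge1$ there is a nonrandom $t\in[\tau,(1+m^{-1/6})\tau]$ such that
\begin{equation}\label{fullb}
 \E\max_{k\in I_m}\|x_t^{(k)}-\xt\|^2\le(1+C_\beta m^{-1/6})R.
\end{equation}
The bound \eqref{fullb} also holds if $t$ is drawn uniformly from this interval, independently of $e$.
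\end{thm}

{\em Proof}.
The value of $C_\beta$ may change from line to line. Put $y_j=\sigma_j/\tau$ and $R_j=\tau^{2\beta}\min\{y_j^{2\beta},y_j^{-2}\}$. Then $R=\sum_jR_j$ and
\[
 \E(v_j^Tb)^2=\tau^{2+2\beta}(1+y_j^{2+2\beta}).
\]
Let $t=u\tau$ with $1\le u\le2$. From $\Psi(v)\le2\exp(-v/2)$ we get, for $y\ge0$,
\[
 \Psi\Big(\frac{\sqrt m}2\Big|\frac yu-1\Big|\Big)
 \le2\exp\Big(-\frac{\sqrt m\,|y-u|}8\Big)
 \le3\exp\Big(-\frac y{16}\Big)\exp\Big(-\frac{\sqrt m\,|y-u|}{16}\Big).
\]
Since $\nu\ge\beta$,
\[
 y^{2\nu}(1+y^{2+2\beta})\exp(-y/16)\le C_\beta\min\{y^{2\beta},y^{-2}\}.
\]
We have $d_k(t)\ge d_k(\tau)$, so \eqref{est} applies to every $k\in I_m$. Its right side does not depend on $k$. Hence
\begin{equation}\label{mean}
 \E\max_{k\in I_m}\|x_{u\tau}^{(k)}-x_{u\tau}\|^2
 \le C_\beta\sum_jR_j\exp\big(-\sqrt m\,|y_j-u|/16\big).
\end{equation}
Taking $u=m=1$ and using $\E\|x_\tau-\xt\|^2=R$ proves \eqref{fulla}.

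Now let $u$ be uniform on $[1,1+\omega]$, where $\omega=m^{-1/6}$. The mean of the right side of \eqref{mean} is at most $32C_\beta R/(\omega\sqrt m)=32C_\beta\omega^2R$.

Moving the TSVD threshold from $\tau$ to $u\tau$ affects only the terms with $1<y_j\le u$, and multiplies each such $R_j$ by $y_j^{2+2\beta}$. So $\E\|x_{u\tau}-\xt\|^2\le(1+\omega)^{2+2\beta}R$. Minkowski's inequality gives \eqref{fullb} for the random threshold. Some fixed threshold in the interval does at least as well as the average. \qed

\medskip
Inequality \eqref{fulla} asks for $\nu-\ell+1$ discarded values, which are available after at most $k_0+\nu-\ell+1$ steps. The next theorem shows that the first number is optimal, and that the second can be lowered by at most one, whatever vector is selected from the Krylov subspace.

\begin{thm}\label{sharp}
For all $\beta>0$, $k_0\ge1$ and $K\ge1$ there is a positive definite problem satisfying \eqref{model}, with best TSVD rank $k_0$, such that for every realization of the noise:
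\begin{enumerate}
\item[(a)] $\|x-\xt\|^2>KR$ for all $x\in\Sk$ with $k\le k_0+\nu-\ell-1$;
\item[(b)] $d_k(\tau)=k$ for $k\le\nu-\ell$.
\end{enumerate}
\end{thm}

{\em Proof}.
Let $0<\eta\le1/2$, and let $\epsilon>0$ be sufficiently small in terms of $\eta$. Take $A$ diagonal. Its large eigenvalues are $1,2,\dots,k_0$, each simple. Its small eigenvalues are $\epsilon,2\epsilon,\dots,(k_0+\nu)\epsilon$, each of multiplicity $\lceil\eta^2\epsilon^{-2\beta}\rceil$. Let $\xt$ satisfy \eqref{model}, and let the entries of $e$ be independent and equal to $\pm\eta$ with equal probability.

Below, $C$ depends only on $\beta$, $k_0$ and $K$. The best rank is $k_0$, and $R\le C\eta^2$. The entries of $b$ at the small eigenvalues have modulus at least $\eta/2$. Let $q(\lambda)=\sum_iq_i\lambda^i$ have degree less than $k_0+\nu$. By equivalence of norms for the polynomial $q(\epsilon\,\cdot)$, the part of $q(A)b$ at the small eigenvalues has norm at least
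\begin{equation}\label{tail}
 C^{-1}\eta^2\max_i|q_i|\,\epsilon^{i-\beta}.
\end{equation}

Suppose that (a) fails. Then $\|q(A)b-\xt\|\le C\eta$ for some $q$ of degree at most $k_0+\nu-2$. The part of $\xt$ at the small eigenvalues has norm at most $\sqrt R$, so \eqref{tail} gives $|q_i|\le C\epsilon^{\beta-\nu+1}/\eta$ for $i<\nu$. The large eigenvalues give $|jq(j)-1|\le C\eta$ for $1\le j\le k_0$. Thus $(1,\dots,1)\in\R^{k_0}$ lies within $C\eta+C\epsilon^{\beta-\nu+1}/\eta$ of the span of the $k_0-1$ vectors
\[
 (1^i,2^i,\dots,k_0^i),\qquad \nu+1\le i\le\nu+k_0-1.
\]
Its distance from that span is a fixed positive number, because generalized Vandermonde matrices with distinct positive nodes are nonsingular. Since $\beta-\nu+1>0$, choosing first $\eta$ and then $\epsilon$ small gives a contradiction.

For (b), each $v\in\Sk$ equals $q(A)b$ with $\deg q\le\nu-1$. By \eqref{tail},
\[
 \|Av\|\le C\max_i|q_i|+C\epsilon\|v\|
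 \le C(\epsilon^{\beta-\nu+1}\eta^{-2}+\epsilon)\|v\|,
\]
which is at most $\tau\|v\|$ for small $\epsilon$. \qed

\medskip
{\bf Remark 4.1}\ \ Given $\eta$ and $\beta$, membership in $I_m$ can be read from $T_k$, so Theorem~\ref{full} supplies a stopping rule. The maximum over $k$ is inside the expectation, so the bounds also hold for any later stopping index, even one that depends on the data.

\medskip
{\bf Remark 4.2}\ \ The proof of Theorem~\ref{full} uses only the inequalities $|v_j^T\xt|\le\sigma_j^\beta$. Under this weaker condition the bounds remain true, and $R$ is the smallest worst-case mean square error of a TSVD solution with a fixed threshold.

\section{Regularizing effects with the discrepancy principle}\label{sec5}

We now replace \eqref{model} by the deterministic assumptions
\begin{equation}\label{source}
 \|e\|\le\delta,\qquad \xt=|A|^\mu\xi,\qquad \delta,\mu>0.
\end{equation}
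The optimal worst-case order of the error is then $\delta^{\mu/(\mu+1)}\|\xi\|^{1/(\mu+1)}$; see \cite[Section 3.2]{ehn}.

Fix $\vartheta>1$. Among the iterates $x_t^{(k)}$, $t>0$, with residual norm at most $\vartheta\delta$, let $x_{dp}^{(k)}$ be the one that keeps the fewest singular values. It exists precisely when $\|r_k\|\le\vartheta\delta$. Computing it requires neither $\mu$ nor $\xi$.

\begin{thm}\label{dp}
Let $A$ be any symmetric matrix, and assume \eqref{source}. For every $k\le N$ with $\|r_k\|\le\vartheta\delta$,
\[
 \|x_{dp}^{(k)}-\xt\|\le C\,\delta^{\mu/(\mu+1)}\|\xi\|^{1/(\mu+1)},
\]
where $C$ depends only on $\mu$ and $\vartheta$.
\end{thm}

We first show that a small residual can be achieved by a slowly varying polynomial.

\begin{lem}\label{slow}
For all $c$, $z$ and $L>0$, and for either choice of $\mathcal P_k$, there is a $p\in\mathcal P_k$ with only real zeros such that $s(p)\le1/L$ and
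\[
 \|p(A)c\|\le\max\Big\{\min_{q\in\mathcal P_k}\|q(A)c\|,\ \Phi_c(z,L)\Big\}.
\]
For $|\lambda-z|\le L/2$ this polynomial is positive and satisfies
\begin{equation}\label{tame}
 |\log p(\lambda)|\le2|\lambda-z|/L,\qquad |p'(\lambda)/p(\lambda)|\le2/L.
\end{equation}
\end{lem}

{\em Proof}.
Suppose first that $c,\dots,A^kc$ are independent. Apply Lemma~\ref{major} with degree $j\le k$. As $M$ decreases from $\infty$ to $0$, the minimizer moves continuously from the unpenalized minimizer in $\mathcal P_{j-1}$ to that in $\mathcal P_j$; compare \cite[Remark 4.2]{hr}. Joining these arcs gives a path from $p\equiv1$ to the minimizer in $\mathcal P_k$. Along it,
\[
 s(p)^2=\max\{p'(z)^2,\ p'(z)^2-p''(z)\}
\]
is continuous and starts at zero. If $s(p)\le1/L$ at the end of the path, take the endpoint. Otherwise take a point with $s(p)=1/L$ and use Lemma~\ref{major}.

In the dependent case, extend $A$ by a diagonal block with $k+1$ distinct entries, extend $c$ by entries $\epsilon$, and let $\epsilon\to0$. The polynomials in $\mathcal P_k$ with only real zeros and $s(p)\le1/L$ form a compact set, so we can pass to a limit.

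Finally, \eqref{tame} follows from $|\log(1-y)+y|\le y^2$ and $|(1-y)^{-1}-1|\le2|y|$ for $|y|\le1/2$, applied to $y=a_i(\lambda-z)$. \qed

\medskip
{\em Proof of Theorem~\ref{dp}}.
If $\xi=0$, then $x_{dp}^{(k)}=0=\xt$. Assume $\xi\ne0$ and put $\epsilon=(\vartheta-1)/3$. Constants $C$ depend only on $\mu$ and $\vartheta$.

For $t_0>0$, $|z|\le t_0$ and $L\le2t_0$, splitting $b=e+A\xt$ gives $\Phi_b(z,L)\le\delta+Ct_0^{\mu+1}\|\xi\|$. Choose $t_0=\kappa_0(\delta/\|\xi\|)^{1/(\mu+1)}$, with $\kappa_0\le1$ depending only on $\mu$ and $\vartheta$, so that
\begin{equation}\label{phib}
 \Phi_b(z,L)\le(1+\epsilon)\delta\qquad(|z|\le t_0,\ L\le2t_0).
\end{equation}
The same splitting gives
\begin{equation}\label{phiab}
 \Phi_{Ab}(t,2t)\le Ct\delta\qquad(0<t\le t_0).
\end{equation}
Theorem~\ref{main} with $\nu=\ell$ and $m=1$, together with the definition of $x_t$, shows that
\begin{equation}\label{active}
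 \|x_t^{(k)}-\xt\|\le C\Big(\frac\delta t+\big\|\exp(-|A|/(8t))\,\xt\big\|\Big)
 \qquad\text{whenever }d_k(t)\ge1.
\end{equation}
For $t\le t_0$ the right side is at most $C\delta/t$.

\smallskip
\emph{Step 1: a comparison vector.}
The residual polynomials of the vectors in $\Sk$ are those of degree at most $k+\ell$ with $p(0)=1$, and with $p'(0)=0$ if $\ell=1$. Apply Lemma~\ref{slow} to this class with $c=b$, $z=0$ and $L=2t_0$. Write the result as $p=1-\lambda q$ and put $y=q(A)b\in\Sk$. By \eqref{phib},
\begin{equation}\label{resy}
 \|b-Ay\|\le\max\{\|r_k\|,(1+\epsilon)\delta\}\le\vartheta\delta.
\end{equation}
By \eqref{tame}, $|p|\le3$ and $|q|\le2/t_0$ on $[-t_0,t_0]$. For the spectral components with $\sigma_j\le t_0$ use $y-\xt=q(A)e-p(A)\xt$. For the others use $\|A(y-\xt)\|\le(\vartheta+1)\delta$. This gives
\begin{equation}\label{erry}
 \|y-\xt\|\le C\delta/t_0.
\end{equation}

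Put $t_1=\kappa t_0$, where $\kappa\in(0,1]$ will be fixed in terms of $\mu$ and $\vartheta$. The constants $C$ below do not depend on $\kappa$. It suffices to prove $\|x_{dp}^{(k)}-\xt\|\le C\delta/t_1$. If $d_k(t_1)=0$, then
\[
 \|x_{dp}^{(k)}-y\|\le\|A(x_{dp}^{(k)}-y)\|/t_1\le2\vartheta\delta/t_1,
\]
and we are done. So assume $d_k(t_1)\ge1$.

\smallskip
\emph{Step 2: $\|r_k\|\le(1+2\epsilon)\delta$ for small $\kappa$.}
The space $\K_{k+\ell}(A,b)\supseteq\Sk$ contains a vector $v\ne0$ with $\|Av\|\le t_1\|v\|$. Apply Lemma~\ref{count} to it, and then Lemma~\ref{slow} with $z=t_1$, $L=2t_0$ and no derivative constraint. Divide the resulting polynomial by its value at $0$. By \eqref{phib} and \eqref{tame} we obtain $p_1$ with
\[
 \deg p_1\le k+\ell,\quad p_1(0)=1,\quad |p_1'(0)|\le1/t_0,\quad
 \|p_1(A)b\|\le\exp(\kappa)(1+\epsilon)\delta.
\]
This settles the case $\ell=0$.

For $\ell=1$, repeat the argument for $\K_k(A,Ab)$ with $z=t_1$ and $L=2t_1$. By \eqref{phiab} we obtain $p_2$ of degree at most $k$ with $p_2(0)=1$ and $\|p_2(A)Ab\|\le Ct_1\delta$. Then $p_1-p_1'(0)\lambda p_2$ is the residual polynomial of a vector in $\Sk$. So
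\[
 \|r_k\|\le\exp(\kappa)(1+\epsilon)\delta+C\kappa\delta,
\]
which is at most $(1+2\epsilon)\delta$ for small $\kappa$.

\smallskip
\emph{Step 3: the selected singular values exceed $t_1$.}
Let $\mathcal W$ be the span of the $w_i$ with $\theta_i>t_1$, and let $\tilde x$ be the orthogonal projection of $y$ onto $\mathcal W$. Since $x_{t_0}^{(k)}\in\mathcal W$ and $d_k(t_0)\ge1$, inequalities \eqref{active} and \eqref{erry} give
\begin{equation}\label{proj}
 \|y-\tilde x\|\le\|y-x_{t_0}^{(k)}\|\le C\delta/t_0,\qquad
 \|A(y-\tilde x)\|\le t_1\|y-\tilde x\|\le C\kappa\delta.
\end{equation}
By \eqref{resy} and Step 2, $\|b-A\tilde x\|\le(1+2\epsilon+C\kappa)\delta\le\vartheta\delta$ for small $\kappa$.

The iterate $x_{t_1}^{(k)}$ minimizes the residual over $\mathcal W$, so its residual norm is at most $\vartheta\delta$ too. Hence $x_{dp}^{(k)}\in\mathcal W$, and $\|x_{dp}^{(k)}-x_{t_1}^{(k)}\|\le2\vartheta\delta/t_1$. An application of \eqref{active} at $t=t_1$ completes the proof. \qed

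\medskip
The same construction shows that the projected problem inherits the source condition.

\begin{thm}\label{inherit}
Let $A$ be any symmetric matrix, assume \eqref{source}, and let $\vartheta>1$. For every $k\le N$ with $\|r_k\|\le\delta$ there is a vector $\tilde x=(P_kA^2P_k)^{\mu/2}\tilde\xi$ such that
\[
 \|\tilde\xi\|\le C\|\xi\|,\qquad \|b-A\tilde x\|\le\vartheta\delta,\qquad
 \|\tilde x-\xt\|\le C\delta^{\mu/(\mu+1)}\|\xi\|^{1/(\mu+1)},
\]
where $C$ depends only on $\mu$ and $\vartheta$.
\end{thm}

{\em Proof}.
If $\xi=0$, take $\tilde\xi=0$. Otherwise take $y$, $t_1$ and the projection $\tilde x$ as in the previous proof. If $d_k(t_1)=0$, then $\tilde x=y$, and otherwise \eqref{proj} holds. In both cases the last two inequalities follow from \eqref{resy} and \eqref{erry}.

Let $y_t$ be the component of $y$ along the $w_i$ with $\theta_i\le t$. If $d_k(t)=0$, then $y_t=0$. Otherwise $\|y_t\|\le\|y-x_t^{(k)}\|$. By \eqref{active} and \eqref{erry}, for all $t\ge t_1$,
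\[
 \|y_t\|\le C\delta/t_1+C\|\exp(-|A|/(8t))\,\xt\|.
\]
Put $\tilde\xi=\sum_{\theta_i>t_1}\theta_i^{-\mu}(w_i^Ty)w_i$. Then
\[
 \|\tilde\xi\|^2\le2\mu\int_{t_1}^\infty t^{-2\mu-1}\|y_t\|^2\,dt
 \le C\delta^2t_1^{-2\mu-2}+C\|\xi\|^2,
\]
because $\int_0^\infty t^{-2\mu-1}\exp(-\sigma/(4t))\,dt=\Gamma(2\mu)(4/\sigma)^{2\mu}$ for $\sigma>0$. Since $\delta t_1^{-\mu-1}$ is a constant multiple of $\|\xi\|$, the proof is complete. \qed

\medskip
{\bf Remark 5.1}\ \ Theorem~\ref{inherit} applies at every step once $\delta$ is replaced by $\max\{\delta,\|r_k\|\}$. Consider any regularization method that is order optimal for the exponent $\mu$, with a constant independent of the matrix. Applied to the projected problem with noise level $\vartheta\delta$, it approximates $\tilde x$, and hence $\xt$, to the order $\delta^{\mu/(\mu+1)}\|\xi\|^{1/(\mu+1)}$. No condition on $\gamma_k$ is needed.

\section{Conclusions}\label{sec6}

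The number of discarded singular values controls hybrid MINRES and hybrid MR-II for every symmetric matrix. Under the Picard model with white noise, and with a suitable threshold, both methods come within a factor $1+\varepsilon$ of the best TSVD mean square error after $k_0+C(\beta,\varepsilon)$ steps and remain there. This establishes, for all degrees of ill-posedness, the behaviour that Huang and Jia observed for the hybrid methods. For bounded noise and H\"older source conditions, the inner discrepancy principle is order optimal at every step at which it can be satisfied.

Some questions remain. The factor in \eqref{fullb} tends to one but is not equal to one, and we do not claim that the rate $m^{-1/6}$ is sharp. The threshold in Theorem~\ref{full} uses $\eta$ and $\beta$, and a data-driven choice under white noise is not treated here. Neither are the effects of rounding errors.

\begin{thebibliography}{99}

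\bibitem{bjorck} \AA.~Bj\"orck, A bidiagonalization algorithm for solving large and sparse ill-posed systems of linear equations, BIT, 28 (1988), 659--670.

\bibitem{cgmm} T.~Chen, A.~Greenbaum, C.~Musco and C.~Musco, Error bounds for Lanczos-based matrix function approximation, SIAM J. Matrix Anal. Appl., 43 (2022), 787--811.

\bibitem{cg} J.~Chung and S.~Gazzola, Computational methods for large-scale inverse problems: a survey on hybrid projection methods, SIAM Rev., 66 (2024), 205--284.

\bibitem{ehn} H.~W. Engl, M.~Hanke and A.~Neubauer, Regularization of Inverse Problems, Kluwer, 1996.

\bibitem{eshof} J.~van den Eshof, A.~Frommer, Th.~Lippert, K.~Schilling and H.~A. van der Vorst, Numerical methods for the QCD overlap operator: I. Sign-function and error bounds, Comput. Phys. Commun., 146 (2002), 203--224.

\bibitem{gn} S.~Gazzola and P.~Novati, Inheritance of the discrete Picard condition in Krylov subspace methods, BIT, 56 (2016), 893--918.

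\bibitem{golub} G.~H. Golub, Some modified matrix eigenvalue problems, SIAM Rev., 15 (1973), 318--334.

\bibitem{hanke95} M.~Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman, 1995.

\bibitem{hanke01} M.~Hanke, On Lanczos based methods for the regularization of discrete ill-posed problems, BIT, 41 (2001), 1008--1018.

\bibitem{hansen} P.~C. Hansen, Rank-Deficient and Discrete Ill-Posed Problems, SIAM, 1998.

\bibitem{hv} J.~J. Holt and J.~D. Vaaler, The Beurling--Selberg extremal functions for a ball in Euclidean space, Duke Math. J., 83 (1996), 203--248.

\bibitem{hj} Y.~Huang and Z.~Jia, On regularizing effects of MINRES and MR-II for large scale symmetric discrete ill-posed problems, arXiv:1503.03936.

\bibitem{hr} L.~Hucker and M.~Rei\ss, Early stopping for conjugate gradients in statistical inverse problems, arXiv:2406.15001.

\bibitem{jia} Z.~Jia, Approximation accuracy of the Krylov subspaces for linear discrete ill-posed problems, arXiv:1805.10132.

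\bibitem{ko} M.~E. Kilmer and D.~P. O'Leary, Choosing regularization parameters in iterative methods for ill-posed problems, SIAM J. Matrix Anal. Appl., 22 (2001), 1204--1221.

\bibitem{nem} A.~S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, USSR Comput. Math. Math. Phys., 26 (1986), no.~2, 7--16.

\bibitem{os} D.~P. O'Leary and J.~A. Simmons, A bidiagonalization-regularization procedure for large scale discretizations of ill-posed problems, SIAM J. Sci. Statist. Comput., 2 (1981), 474--489.

\bibitem{ps} C.~C. Paige and M.~A. Saunders, Solution of sparse indefinite systems of linear equations, SIAM J. Numer. Anal., 12 (1975), 617--629.

\bibitem{pv} R.~Plato and G.~Vainikko, On the regularization of projection methods for solving ill-posed problems, Numer. Math., 57 (1990), 63--79.

\end{thebibliography}

\end{document}
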